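# The Value of a Weather Forecast in Online Leasing with a Known Price Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer knows all future demands and must serve them with leases whose prices fluctuate within a factor $f$. The best known competitive ratio for this problem is linear in $f$ and is attained by ignoring the prices. We show that a customer who also knows the price range can do better on every covering problem, as long as all resources share the same price movements. In the interval model with $K$ lease types and one price multiplier per type, the optimal ratio over all covering problems is $f^{K/(K+1)}$, up to factors polylogarithmic in $f$. With a single multiplier for all types and $K=f^{o(1)}$, it is $f^{1/2+o(1)}$. These bounds do not depend on the number of resources or demands. The algorithms choose limit orders by an approximately stable committee election and need not run in polynomial time. For the Parking Permit Problem in the interval model with one multiplier per type, the optimal ratio is $\Theta(\min\{f,\sqrt{fK}\})$. All our algorithms are deterministic, and all lower bounds hold for randomized algorithms.

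**Keywords:** Online algorithms · Leasing · Price fluctuation · Online search · Committee selection

## 1 Introduction

Leasing at fluctuating prices involves two uncertainties: what will be needed, and what it will cost. Often only the second is present. A company may know its workload for the coming year and still have no idea when the equipment it needs will be on offer.

Feldkord, Markarian and Meyer auf der Heide [9] separated the two uncertainties in Meyerson's Parking Permit Problem [12], where rainy days must be covered by permits of $K$ types. If prices vary by a factor $f$ and the weather is unknown, the deterministic competitive ratio is $\Theta(fK)$. With a *full weather forecast*, their algorithm computes an offline solution and buys it regardless of prices. This gives ratio $O(f)$ for any infrastructure leasing problem.

They also prove a matching lower bound. Its adversary shows one price and then either multiplies or divides it by $f$, so the algorithm cannot tell whether the first price was high or low. A customer who knows the price range is in a different position. For a single item, a reservation price then achieves ratio $\sqrt f$ [8, 11].

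It is not clear that anything similar is possible for Set Cover Leasing or Steiner Forest Leasing. A cheap long lease may be useful only together with short leases whose prices are not yet known, and there may be arbitrarily many such combinations to choose from.

**Our Contribution.** We determine what a forecast is worth when the price range is known. Each price is a known base cost times an unknown multiplier in $[1,f]$, and the multipliers are shared by all resources. Demands may be arbitrary monotone constraints. In the interval model, where leases expire on a fixed calendar, we prove the following.

- With one multiplier per lease type, every leasing problem admits ratio $O(f^{K/(K+1)}\log^4 f)$. Set Cover Leasing requires $\Omega(f^{K/(K+1)}/\log f)$ (Sect. 3). The number of lease types thus reappears, now in the exponent of $f$.
- With one multiplier for all types, as assumed for the forecast results of [9], every leasing problem admits ratio $O\big(\sqrt f\cdot 2^{\sqrt{\log f\log(K+1)}}\big)$. For $\max\{8,\log f\}\le K\le f^{1/8}$, the second factor is necessary up to a constant in its exponent. The upper bound also holds outside the interval model, with the longest duration in place of $K$ (Sect. 4).
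- For the Parking Permit Problem with one multiplier per type, the optimal ratio is $\Theta(\min\{f,\sqrt{fK}\})$. For $K\le f$, this is the square root of the deterministic ratio without a forecast (Sect. 5).

The two general algorithms rest on one idea. We hold a solution in reserve and let its parts *vote* on which limit orders to place. Each voter wants its own use to be postponed for as long as possible. The offline optimum is one of the alternatives in this election. Hence, if the outcome is stable in the sense of social choice, little of the reserve is used earlier than the optimum would have allowed.

These algorithms bound the cost of missing information, and we make no claim about their running time. In Sect. 6 we give extensions. We also show there that the ratio returns to $\Omega(f)$ if every resource has its own multiplier, or if the calendar is dropped and leases are long.

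## 2 Related Work and Background

**Related Work.** For fixed prices, Meyerson [12] showed that the Parking Permit Problem has deterministic ratio $\Theta(K)$ and randomized ratio $\Theta(\log K)$. Coester and Turoczy [6] recently sharpened both bounds. Leasing versions of Set Cover, Facility Location and Steiner problems are studied in [1, 2, 12, 13]. Bienkowski [3] considered ski rental with a changing rental price. The work closest to ours is [9], whose Theorem 9 and Corollary 2 give the linear bound for known demands.

Reservation prices for online search are due to El-Yaniv et al. [8]. Lorenz et al. [11] showed that the ratio for buying is $\Theta(\sqrt f)$ even with randomization. Yang et al. [14] obtained a square-root bound for a single storable good. Covering all days by contracts with random prices is studied in [5, 7]. These works concern one commodity. We know of no earlier bound sublinear in $f$ for general covering constraints.

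Our main tool is the theorem of Jiang, Munagala and Wang [10] on approximately stable committees, which builds on the stable lotteries of Cheng et al. [4].

**Background.** Throughout, $f\ge2$, logarithms are binary, and the time horizon is finite.

*Interval Model:* There are durations $l_1<\dots<l_K$, each dividing the next. The intervals of type $k$ are the sets of days $[il_k+1,(i+1)l_k]$.

*Leasing Problem:* There is a finite set of leases. A lease $e$ has a type $k(e)$, an interval $I(e)$ of that type, and a base cost $c_e>0$. It can be bought on any day of $I(e)$ and is valid from then until $I(e)$ ends.

The demand of day $t$ is a nonempty family of sets of leases whose intervals contain $t$. The family is closed under adding such leases. A set $A$ *serves* day $t$ if $\{e\in A:t\in I(e)\}$ belongs to this family. On each day, the valid leases must serve that day. This includes Set Cover Leasing and Steiner Forest Leasing, with base costs that may depend arbitrarily on the resource and the type.

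*Prices:* On day $t$, lease $e$ costs $c_e\,x_{k(e)}(t)$. The multipliers $x_k(t)\in[1,f]$ are chosen by an adversary and revealed on day $t$. We call this *arbitrary prices*. If $x_1=\dots=x_K$, we speak of *fixed ratios*.

We also allow *fixed-price* leases, whose multiplier is always $1$. They model service costs. In Facility Leasing, for example, each possible connection of a client is a fixed-price lease of type 1 that occurs only in the demand of that client's day.

The algorithm knows the leases, the base costs, $f$ and all demands. Its cost $\mathcal C_{Alg}$ is compared with the cost $\mathcal C_{Opt}$ of an optimum that also knows all prices. Let $O$ be a set of leases of minimum base cost that serves all days, and let $\tau=c(O)$. We may assume $\tau>0$. Since $\tau\le\mathcal C_{Opt}$, buying $O$ is $f$-competitive.

*Sliding Model:* Here a lease of type $k$ on a resource lasts $l_k$ days from its purchase. Its base cost depends on the resource and the type, and demands depend only on which resources are leased. We use the interval model unless stated otherwise.

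*Orders:* An order $(e,p)$ is *triggered* on the first day of $I(e)$ on which the multiplier of $e$ is at most $p$. An algorithm that has placed the order then buys $e$, unless it owns $e$ already. Placing a set $S$ of orders costs at most $\|S\|=\sum_{(e,p)\in S}p\,c_e$.

**Lemma 1 (Stable Committees [10]).** *Consider finitely many candidates with positive costs, and write $\|S\|$ for the total cost of a set $S$ of candidates. Consider finitely many voters with nonnegative weights of sum $W$. Each voter $\nu$ has a utility $U_\nu$ with $U_\nu(S)\le U_\nu(S')$ for $S\subseteq S'$. For every budget $B>0$, there is a set $S$ with $\|S\|\le B$ such that, for every set $S^*$, the voters with $U_\nu(S^*)>U_\nu(S)$ have total weight at most $32\,W\|S^*\|/B$.*

This is Theorem 1 of [10], which is stated for voters of equal weight. Rational weights follow by copying voters. Real weights follow by taking limits, since there are finitely many sets $S$.

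*Lower Bounds:* We give a distribution on prices with $\mathbb E[\mathcal C_{Opt}]\le2$ and bound the expected cost of every deterministic algorithm. By Yao's principle, this bounds the randomized ratio. Independent repetition over time removes any additive constant. In the interval model, our constructions allow the quotients $l_k/l_{k-1}$ to be arbitrarily large, so they can be made to respect economy of scale on every day.

## 3 Arbitrary Prices

In the lower bound, short leases are cheap everywhere except on a few hidden days. One long lease would cover all of those days, but it has to be chosen before they are known.

**Theorem 1 (Lower Bound).** *In the interval model with full forecast, known price range and arbitrary prices, every randomized algorithm for Set Cover Leasing has ratio $\Omega\big(f^{K/(K+1)}/\min\{K,\log f\}\big)$.*

*Proof.* The case $K=1$ follows from Theorem 5. Let $K\ge2$ and set
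$$q=f^{1/(K+1)},\qquad b=\lceil q\rceil,\qquad M=q^{K-1}.$$
Fix an integer $n\ge q^K$, and let $\delta=q/n\le1/M$ and $h=\lceil n/q\rceil\le2n/q$.

Inside one interval of type $K$, mark $n$ intervals of type $K-1$ that start after day 2. We call them *blocks*. Inside each marked interval of type $k\ge2$, mark $b$ intervals of type $k-1$. The marked intervals of type 1 are single days, called *leaves*. Each block has $b^{K-2}$ leaves, and each leaf requests an element of its own.

One *universal* set contains all elements. Its base cost is $1$ for type $K$ and $\delta$ for the other types. In addition, every collection of at most $h$ elements is a *small* set, with base cost $1/M$ for all types.

Each block is independently *bad* with probability $1/q$, and a bad block has one uniformly random *bad leaf*. For $k<K$, let $x_k=f$ throughout each interval of type $k$ that contains a bad leaf, and $x_k=1$ elsewhere. Let $x_K(1)=q^K$. Independently, with probability $1-\varepsilon$ where $\varepsilon=1/((K+1)q)$, there is a *sale* and $x_K(2)=1$. All other values of $x_K$ are $f$.

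*The optimum.* With a sale, it pays at most $1$. Without one, it covers the bad leaves by small sets of type $K$ bought on day 1. Each costs $q$, and at most two are needed in expectation. It covers the good blocks by the universal set for at most $n\delta=q$. In a bad block, it covers the remaining leaves by $(K-2)(b-1)$ universal leases at price $\delta$. In expectation, this adds at most $(n/q)(K-2)q\delta=(K-2)q$. Hence $\mathbb E[\mathcal C_{Opt}]\le1+\varepsilon(K+1)q=2$.

*The algorithm.* If its leases of type $K$ from day 1 include the universal set or at least $M/16$ small sets, it pays at least $q^K/16$. Suppose they do not, and condition on there being no sale.

Let $F$ be the event that, over the whole interval, its leases of type $K$ consist of fewer than $M/8$ small sets. After day 1, a small set of type $K$ costs $f/M$ and the universal set costs $f$. So the algorithm pays at least $f/16$ whenever $F$ fails.

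Let $z_i$ be the fraction of leaves of block $i$ covered by leases of type $K$ bought before the block starts. Given the past, block $i$ has a bad leaf outside this fraction with probability $(1-z_i)/q$. Such a leaf forces a payment of at least $f\delta$ during the block. The expected cost is therefore at least $(f/n)\,\mathbb E\sum_i(1-z_i)$. On $F$ we have
$$\sum_i z_i\le\frac M8\cdot\frac{h}{b^{K-2}}\le\frac n4 .$$
Thus the conditional expected cost is at least $3f/8$ if $\Pr[F]\ge1/2$, and at least $f/32$ otherwise.

In all cases $\mathbb E[\mathcal C_{Alg}]\ge\varepsilon f/32$, so the ratio is at least $q^K/(64(K+1))$. For $K>\log f$, we use the construction with $\lceil\log f\rceil$ types and make the longer types prohibitively expensive. This gives $\Omega(f/\log f)$. □

The algorithm holds one election per lease type, from the longest to the shortest. Each election replaces the reserve by orders on long leases and a somewhat larger reserve of shorter leases.

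**Theorem 2 (Upper Bound).** *In the interval model with full forecast, known price range and arbitrary prices, every leasing problem has a deterministic algorithm with ratio $O\big(f^{K/(K+1)}\min\{K,\log f\}^2\log^2f\big)$.*

*Proof.* If $K>\log f$, then $f\le2f^{K/(K+1)}$ and we buy $O$. Otherwise set
$$m=\lceil\log f\rceil+1,\quad P=\{1,2,4,\dots,2^{m-1}\},\quad q=f^{1/(K+1)},\quad s=q/m,\quad B=q^K\tau .$$
The candidates in all elections are the orders $(e,p)$ with $p\in P$.

Let $J_k(t)$ be the interval of type $k$ containing day $t$. Let $\mu_k(t)$ be the minimum of $x_k$ over the days of $J_k(t)$ up to $t$, rounded up to $P$. An order $(e,p)$ on a lease of type $k$ with $I(e)=J_k(t)$ has been triggered by day $t$ if $p\ge\mu_k(t)$ or $e$ is fixed-price.

*The elections.* A *node* of level $k$ is a pair $\nu=(J,\pi)$, where $J$ is an interval of type $k$ and $\pi=(\pi_k,\dots,\pi_K)\in P^{K-k+1}$. For $k\ge2$, its children are the nodes $(J',(p,\pi))$ with $J'\subseteq J$ of type $k-1$ and $p\in P$.

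For a set $S$ of orders, let $S[\pi]$ consist of the leases $e$ of type at least $k$ that have an order $(e,p)\in S$ such that $p\ge\pi_{k(e)}$ or $e$ is fixed-price.

Each node $\nu=(J,\pi)$ of level $k$ receives a *reserve* $R_\nu$ of leases of type at most $k$ inside $J$. At level $K$, the reserve consists of the leases of $O$ inside $J$. For $k=K,\dots,1$ we do the following.

1. The voters are the nodes $\nu=(J,\pi)$ of level $k$, with weights $c(R_\nu)$. The utility $U_\nu(S)$ is the largest $h\le|J|$ such that $S[\pi]\cup G$ serves the first $h$ days of $J$, for some set $G$ of leases of type less than $k$ inside $J$ with $c(G)\le s\cdot c(R_\nu)$. This utility is monotone.
2. Let $S_k$ be given by Lemma 1 with budget $B$. Let $G_\nu$ be a set attaining $U_\nu(S_k)$. We say that $\nu$ *reaches* the first $U_\nu(S_k)$ days of $J$.
3. Each child of $\nu$ with interval $J'$ receives the leases of $G_\nu$ inside $J'$ as its reserve.

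Let $W_k$ be the total weight at level $k$. Then $W_K=m\tau$ and $W_{k-1}\le msW_k=qW_k$. Hence
$$W_k\le m\,q^{K-1}\tau\quad\text{for all }k.\tag{1}$$

*The algorithm.* All of the above is computed before the first day. We place all orders of $S_1,\dots,S_K$. On day $t$, after executing the triggered orders, we consider the nodes
$$\nu_k(t)=\big(J_k(t),(\mu_k(t),\dots,\mu_K(t))\big),\qquad k=1,\dots,K.$$
Each of them is a child of the next. If all of them reach $t$, we buy nothing more. Otherwise we *call* the node $\nu_k(t)$ of highest level that does not reach $t$. This means that we buy the missing leases of its reserve whose intervals contain $t$.

*Feasibility.* Write $\nu_j(t)=(J,\pi)$. We own every lease of $S_j[\pi]$ whose interval contains $t$. If $\nu_1(t)$ reaches $t$, these leases serve $t$, because $G_{\nu_1(t)}$ is empty. If $\nu_K(t)$ is called, we own all leases of $O$ whose intervals contain $t$. If $\nu_k(t)$ is called with $k<K$, then its parent $\nu$ reaches $t$, and the call supplies all leases of $G_\nu$ whose intervals contain $t$. So day $t$ is always served.

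*Cost.* The orders cost at most $KB\le Kq^K\mathcal C_{Opt}$. All calls of one node $\nu$ together cost at most $f\,c(R_\nu)$. It remains to bound the weight of the called nodes of a fixed level $k$.

Let $S^*$ contain an order $(e,p)$ for each lease $e$ bought by the optimum, where $p$ is the multiplier it paid, rounded up to $P$. Then $\|S^*\|\le2\,\mathcal C_{Opt}$. For $J$ of type $k$, let $G^*_J$ be the optimum's leases of type less than $k$ inside $J$. We say that $\nu=(J,\pi)$ is *heavy* if $c(G_J^*)>s\cdot c(R_\nu)$, and *light* otherwise.

During $J$, each of $\mu_k,\dots,\mu_K$ is non-increasing. So at most $Km$ nodes with interval $J$ are ever called. Since $\sum_Jc(G_J^*)\le\mathcal C_{Opt}$, the called heavy nodes have total weight at most
$$Km\,\mathcal C_{Opt}/s=Km^2\,\mathcal C_{Opt}/q .$$

Now suppose that a light node $\nu=(J,\pi)$ is called on day $t$. Take a day $u\le t$ of $J$ and a lease $e$ of the optimum that is valid on $u$. If $k(e)<k$, then $e\in G_J^*$. Otherwise $I(e)=J_{k(e)}(t)$, and $e$ was bought by day $t$. Then $e$ is fixed-price or its rounded multiplier is at least $\mu_{k(e)}(t)=\pi_{k(e)}$, so $e\in S^*[\pi]$.

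It follows that $S^*[\pi]\cup G_J^*$ serves all days of $J$ up to $t$. As $\nu$ is light and does not reach $t$, we get $U_\nu(S^*)>U_\nu(S_k)$. By Lemma 1 and (1), the called light nodes have total weight at most
$$64\,W_k\,\mathcal C_{Opt}/B\le64\,m\,\mathcal C_{Opt}/q .$$

We sum over the levels and use $f/q=q^K$. This yields
$$\mathcal C_{Alg}\le K\,(1+Km^2+64m)\,q^K\,\mathcal C_{Opt}.\qquad\square$$

## 4 Fixed Price Ratios

Now let all lease types share one multiplier $x(t)$. A single item already gives a lower bound of $\Omega(\sqrt f)$. We first show that general leasing problems are harder by a factor that grows with $f$ and $K$.

**Theorem 3 (Lower Bound).** *There is a constant $c>0$ such that the following holds for $\max\{8,\log f\}\le K\le f^{1/8}$. In the interval model with full forecast, known price range and fixed ratios, every randomized algorithm for Steiner Tree Leasing with arbitrary base costs per edge and type has ratio $\Omega\big(\sqrt f\cdot2^{c\sqrt{\log f\log K}}\big)$.*

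*Proof.* Let $d\ge2$ be the largest even integer with $2d^2\log K\le\log f$. Set
$$g=\lfloor(K-2)/d\rfloor,\qquad\sigma=g^{d/2},\qquad s=\sqrt{f/\sigma}.$$
Since $d\le\sqrt{K/(2\log K)}$ and $K\ge8$, we have $g\ge\sqrt K$. Moreover, $\sigma^{2d+1}\le K^{2d^2}\le f$, and hence $s\ge\sigma^d$.

Let $l_1=1$. The only demand is on the last day of an interval of type $K$. Let *slot* $j$ be the first day of the interval of type $K-j+1$ containing that day, so slot $K$ is the demand day. An edge is *released at slot $j$ with cost $a$* if its base cost is $a$ for the types up to $K-j+1$ and $f$ for the longer types.

Among the slots $2,\dots,K-1$, take $d$ consecutive groups of $g$ slots each. A vector $y\in\{1,\dots,g\}^{d/2}$ selects position $y_j$ in group $2j-1$ and position $g+1-y_j$ in group $2j$. This defines $\sigma$ *schedules* $t=(t_1<\dots<t_d)$. For any two distinct schedules $t$ and $t'$, there is an index $i$ with $t'_i>t_i$.

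The terminal is joined to the root by a direct edge, released at slot $K$ with cost $1$. For each schedule $t$, it is also joined by a separate path with edges numbered $0,\dots,d$. Edge $i$ is released at slot $t_i$ with cost $s/\sigma^i\ge1$, where $t_0=1$.

The adversary draws a schedule $t$ uniformly at random. The multiplier is $\sigma^i$ on slot $t_i$, for $i=0,\dots,d$. On the demand day, it is independently $1$ with probability $1-\varepsilon$, where $\varepsilon=1/((d+1)s)$. All other multipliers are $f$. The optimum buys the direct edge for $1$ or the path of $t$ for $(d+1)s$. So $\mathbb E[\mathcal C_{Opt}]\le2$.

If the algorithm buys edge 0 of at least half of the paths on slot 1, it pays at least $\sigma s/2$. Otherwise, with probability at least $1/2$, it misses edge 0 of the path of $t$. In that case, connecting the terminal before the demand day costs at least $\sigma s$:

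- Edge 0 of the path of $t$ has multiplier at least $\sigma$ after slot 1.
- On the path of $t'\ne t$, an edge $i$ with $t_i'>t_i$ has multiplier at least $\sigma^{i+1}$ once it is released.
- A useful lease of any edge before its release costs at least $f\ge\sigma s$.

If the terminal is not connected before the demand day, the algorithm pays at least $f$ with probability $\varepsilon$. Since $\sigma s=\sqrt{f\sigma}$ and $\varepsilon f=\sqrt{f\sigma}/(d+1)$, the ratio is at least
$$\frac{\sqrt{f\sigma}}{4(d+1)}\ge\frac{\sqrt f\,K^{d/8}}{4(d+1)}=\Omega\big(\sqrt f\,K^{d/16}\big).$$
Finally, $d=\Omega(\sqrt{\log f/\log K})$. □

The upper bound does not need the calendar. We allow $I(e)$ to be any interval of days and denote its first day by $a_e$. Let $\kappa$ be the largest number of distinct values $a_e$ among leases whose intervals contain a common day.

In the interval model, $\kappa\le K$. The sliding model is the case of one lease per resource, type and starting day, so $\kappa\le l_K$. A purchase in the middle of such a lease is carried out by starting a new lease of the same type.

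**Theorem 4 (Upper Bound).** *With full forecast, known price range and fixed ratios, every leasing problem has, for each integer $m\ge1$, a deterministic algorithm with ratio at most*
$$74\sqrt{f^{1+1/m}\binom{\kappa+m-1}{\kappa}} .$$
*In particular, ratio $74\sqrt f\cdot2^{\sqrt{\log f\log(\kappa+1)}}$ is attainable.*

*Proof.* Set
$$\sigma=f^{1/m},\qquad P=\{\sigma,\sigma^2,\dots,\sigma^m\},\qquad N=\binom{\kappa+m-1}{\kappa},\qquad\Lambda=\sqrt{f\sigma N}.$$
The candidates are the orders with limits in $P$. Round $i\ge0$ has budget $B_i=\Lambda\tau/2^i$ and threshold $X_i=2^{i+2}\Lambda$. Let $n$ be the first index with $X_n\ge f$.

For a lease $w$, let $A_w=\{a_e:a_w\in I(e)\}$. A *profile* of $w$ is a non-decreasing map $\pi:A_w\to P$. Since $|A_w|\le\kappa$, there are at most $N$ profiles. The *true profile* $\pi_w$ maps $a$ to the minimum of $x$ over $[a,a_w]$, rounded up to $P$. It is known on day $a_w$.

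*The elections.* We construct reserves $R_0=O,R_1,\dots,R_n$ with $c(R_i)\le\tau/4^i$. In round $i<n$, there is a voter $(w,\pi)$ of weight $c_w$ for each $w\in R_i$ and each profile $\pi$ of $w$. Let $S[w,\pi]$ consist of the leases $e$ that have an order $(e,p)\in S$ satisfying one of the following:

- (a) $p\ge X_i$;
- (b) $e$ is fixed-price;
- (c) $a_w\in I(e)$ and $p\ge\pi(a_e)$.

The voter's utility is the length of the longest prefix of $I(w)$ served by $S[w,\pi]$. Let $S_i$ be given by Lemma 1 with budget $B_i$. The voter *reaches* the days of this prefix for $S=S_i$.

Let $R_{i+1}$ consist of the leases that have an order in $S_i$ with limit at least $X_i$. Then $c(R_{i+1})\le B_i/X_i=\tau/4^{i+1}$, as required.

*The algorithm.* We place the orders of $S_0,\dots,S_{n-1}$. We also place $(w,X_i)$ for every $i\le n$ and $w\in R_i$.

A lease $w\in R_i$ is *open* in round $i$ on day $t$ if $t\in I(w)$ and $(w,X_i)$ has not been triggered by day $t$. In that case $x>X_i$ throughout $[a_w,t]$. Round $i$ *passes* day $t$ if it has an open lease $w$ such that $(w,\pi_w)$ reaches $t$. Round $n$ has no open leases and never passes.

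On day $t$, we take the first round $i$ that does not pass and buy all of its open leases that we do not own.

*Feasibility.* We then own every lease of $R_i$ whose interval contains $t$. If $i=0$, these leases serve $t$. Otherwise round $i-1$ passes, so some set $S_{i-1}[w,\pi_w]$ with $a_w\le t$ serves $t$. Take a lease in this set whose interval contains $t$. In case (a), it belongs to $R_i$. In cases (b) and (c), its order has been triggered. So we own it.

*Cost.* The orders cost at most $\sum_i(B_i+X_i\tau/4^i)\le10\Lambda\tau$.

Form $S^*$ from the optimum as in Theorem 2, now rounding up to the present set $P$. Then $\|S^*\|\le\sigma\,\mathcal C_{Opt}$. Suppose that we buy an open lease $w$ of round $i$ on day $t$. Then $(w,\pi_w)$ does not reach $t$.

We claim that $S^*[w,\pi_w]$ serves every day $u\in[a_w,t]$. Let $e$ be a lease of the optimum that is valid on $u$. Let $u'$ be its day of purchase and $(e,p)$ its order. If neither (a) nor (b) applies, then $x(u')\le p<X_i$. Because $w$ is open, this forces $u'<a_w$. Hence $a_e\le u'<a_w\le u$ and $\pi_w(a_e)\le p$, so (c) applies. This proves the claim.

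The voter $(w,\pi_w)$ therefore strictly prefers $S^*$ to $S_i$. By Lemma 1, the open leases bought in round $i$ have total base cost at most
$$32\cdot\frac{N\tau}{4^i}\cdot\frac{\sigma\,\mathcal C_{Opt}}{B_i}=\frac{32\,\sigma N}{2^i\Lambda}\,\mathcal C_{Opt}.$$
Altogether, $\mathcal C_{Alg}\le(10\Lambda+64f\sigma N/\Lambda)\,\mathcal C_{Opt}=74\Lambda\,\mathcal C_{Opt}$.

For the last statement, use $N\le(\kappa+1)^{m-1}$ and choose $m=\big\lceil\sqrt{\log f/\log(\kappa+1)}\,\big\rceil$. □

## 5 The Parking Permit Problem

We return to arbitrary prices and consider a single resource. Each interval of type $k$ carries one permit of base cost $C_k$, where $C_1\le\dots\le C_K$. Every rainy day needs a valid permit. Here we determine the ratio up to a constant factor.

**Theorem 5 (Lower Bound).** *In the interval model with full forecast, known price range and arbitrary prices, every randomized algorithm for the Parking Permit Problem has ratio $\Omega(\min\{f,\sqrt{fK}\})$.*

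*Proof.* We may assume $K\le f$, by making all further types prohibitively expensive. Let all base costs be $1$, let $l_1\ge K+2$, and set $\theta=\sqrt{f/K}$. The rainy days are $l_1,\dots,l_K$. All multipliers not specified below are $f$.

In scenario $j\in\{1,\dots,K\}$, type $k$ has multiplier $\theta$ on day $k$, for each $k\le j$. If $j<K$, then type $K$ has multiplier $1$ on day $l_j+1$. Each of these scenarios has probability $1/(2\theta K)$, and its optimum is at most $\theta+1\le2\theta$.

With the remaining probability, which is at least $1/2$, there is a sale. It agrees with scenario $K$, except that type $K$ has multiplier $1$ on day $K+1$. Thus $\mathbb E[\mathcal C_{Opt}]\le2$.

Let $Z$ be the set of all $k$ such that the algorithm buys type $k$ on day $k$ in the sale. Scenario $j$ agrees with the sale up to day $j$. If $j\notin Z$, the algorithm must therefore pay $f$ to cover day $l_j$ in scenario $j$. Hence
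$$\mathbb E[\mathcal C_{Alg}]\ge\frac{\theta|Z|}2+\frac{(K-|Z|)f}{2\theta K}=\frac{\sqrt{fK}}2 .\qquad\square$$

The algorithm below adds a reservation price to the usual primal-dual rule for parking permits (see [6]). Money spent on good offers also counts towards the dual constraints.

**Theorem 6 (Upper Bound).** *In the interval model with full forecast, known price range and arbitrary prices, the Parking Permit Problem has a deterministic algorithm with ratio $O(\min\{f,\sqrt{fK}\})$.*

*Proof.* Ratio $f$ is attained by buying $O$. For the other bound, round the base costs down to powers of two and double $f$. Set $\rho=\sqrt{fK}$.

Types of equal base cost form a *class*. Let $n_k$ be the size of the class of type $k$, and call the longest type of each class its *leader*. An interval $J$ of a leader type $k$ has *capacity* $v(J)=\rho C_k/n_k$.

For a set $D$ of days, let $V(D)$ be the least total capacity of leader intervals covering $D$. Interval matrices are totally unimodular. So by LP duality there is a vector $z^D\ge0$, supported on $D$ and of sum $V(D)$, with $z^D(J)\le v(J)$ for every leader interval $J$.

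*The algorithm.* We maintain a charge $y_t$ on each rainy day, initially zero. A leader interval $J$ is *full* if $y(J)\ge v(J)$. A rainy day is *uncovered* if no permit bought so far is valid on it. On day $t$ we do the following.

1. For $k=1,\dots,K$, let $p$ be the current price of type $k$, and let $D$ be the set of uncovered rainy days in $J_k(t)$. If $p\le V(D)$, buy the permit and add $\frac{p}{\rho V(D)}\,z^D$ to $y$.
2. If $t$ is rainy and still uncovered, raise $y_t$ until a leader interval containing $t$ is full.

After every change of $y$, we *clean up* by buying all full leader intervals containing $t$ that we do not own. In particular, every rainy day gets covered.

Only uncovered days receive new charge. Once a leader interval $J$ is full and the clean-up is done, it has no uncovered days. This is clear if $t\in J$. Otherwise $J$ was charged in Step 1 and lies inside the permit just bought. A single change adds at most $v(J)$ to $y(J)$. So at all times
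$$y(J)\le2v(J).\tag{2}$$

*Cost.* Let $Y$ be the final total charge. The purchases in Step 1 cost at most $\rho Y$. Cleaning up an interval $J$ of leader type $k$ costs at most $fC_k\le(fn_k/\rho)\,y(J)$. The values $n_k$ of the leaders sum to $K$, so all clean-ups cost at most $(fK/\rho)Y=\rho Y$. Thus $\mathcal C_{Alg}\le2\rho Y$.

Suppose that the optimum buys $J=J_k(t)$ on day $t$ at price $p\ge C_k$. We show that the days of $J$ from $t$ on receive charge at most $5p$. We split this charge at the moment when Step 1 examines type $k$ on day $t$.

Earlier charges on these days come from purchases in Step 1 of intervals containing $t$. There is at most one such purchase per type. One of type $j\le k$ adds at most $V(D)/\rho\le C_j/n_j$, and these terms sum to at most $2C_k$. Among the purchases of longer types, only the first can charge $J$. It adds at most $C_k/n_k$ there, because $J$ lies in a leader interval of its class. So the earlier charges sum to at most $3p$.

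The remaining charges fall on the set $D$ of days of $J$ that are uncovered at that moment. If we accept the offer, they amount to $p/\rho$. If we reject it, then $V(D)<p$, and by (2) they amount to at most $2V(D)<2p$.

The optimum covers all rainy days, so $Y\le5\,\mathcal C_{Opt}$. Therefore $\mathcal C_{Alg}\le10\rho\,\mathcal C_{Opt}$. □

## 6 Generalizations

We now relax some of the assumptions and then show that they cannot simply be removed. A full forecast is assumed throughout.

**Corollary 1 (Several Suppliers).** *In the interval model with known price range, let each type have $r$ multipliers, and let each lease that is not fixed-price follow a known one of them. Then every leasing problem has a deterministic algorithm with ratio $O\big(K^2r\,m^{r+1}f^{K/(K+1)}\big)$, where $m=\lceil\log f\rceil+1$.*

*Proof.* In the construction of Theorem 2, let a node record $r$ running minima per type, and set $s=q/m^r$. Then $W_k\le m^rq^{K-1}\tau$, and at most $Krm$ nodes are called per interval. The rest of the proof is unchanged. □

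**Corollary 2 (Sliding Model).** *With known price range and arbitrary prices, the bound of Theorem 2 holds in the sliding model if the algorithm's leases last twice as long as those of the optimum.*

*Proof.* Modify the interval model so that a lease can also be bought during the preceding interval of its type. Let orders and the minima $\mu_k$ range over this longer period. The proof of Theorem 2 applies unchanged.

A sliding lease is contained in two consecutive intervals of its type, and both can now be bought on its day of purchase. So the optimum at most doubles. Conversely, a sliding lease of length $2l_k$ carries out any purchase of type $k$ in the modified model. □

**Corollary 3 (Progressive Prices).** *Consider the Parking Permit Problem in the interval model with fixed ratios. Suppose that the price of type $K$ changes by at most $1$ per day and never falls below a known value $C_K$. Then there is a deterministic algorithm with ratio $O\big(\sqrt{K(1+l_K/C_K)}\big)$.*

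*Proof.* If an interval of type $K$ starts with price $p$, the price stays between $\max\{C_K,p-l_K\}$ and $p+l_K$ during it. This is a known range with ratio at most $1+2l_K/C_K$. Apply Theorem 6 to each such interval. □

**Theorem 7 (Lower Bound).** *Even with full forecast, known price range and $K=1$, the randomized ratio is $\Omega(f)$ for*

1. *Set Cover Leasing in the interval model, if each set has its own multiplier;*
2. *the Parking Permit Problem in the sliding model with $l_1=\lceil f\rceil$.*

*Proof.* Let $n=\lceil f\rceil$, let all base costs be $1$, and draw $j$ uniformly from $\{1,\dots,n\}$. All multipliers not specified are $f$.

For the first claim, let $l_1=3$ and request $n$ elements on day 3. The sets are the singletons and their complements. On day 1, all singletons have multiplier $1$. On day 2, the complement of $\{j\}$ has multiplier $1$. The optimum pays at most $2$. An algorithm that buys $a$ singletons on day 1 pays at least $a+f(1-a/n)\ge f$ in expectation.

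For the second claim, let the days $n,\dots,2n-1$ be rainy. The multiplier is $1$ on days $1,\dots,j$ and on day $j+n$. The optimum buys on days $j$ and $j+n$ and pays at most $2$.

Let $Z\subseteq\{1,\dots,n\}$ be the days on which the algorithm buys if the price has been $1$ so far. If $j\notin Z$, it pays $f$ to cover day $j+n-1$. So its expected cost is at least $f/2$ when $|Z|\le n/2$. Otherwise its expected cost is at least $\mathbb E\,|Z\cap[1,j]|\ge|Z|^2/(2n)\ge n/8$. □

## 7 Concluding Remarks and Future Work

The table lists the optimal ratios in the interval model with full forecast and known price range. The notation $\tilde\Theta$ hides factors polylogarithmic in $f$. In each row, the best previous upper bound was $O(f)$ [9].

| Problems | Multipliers | Ratio |
|---|---|---|
| Parking Permit | one per type | $\Theta(\min\{f,\sqrt{fK}\})$ |
| All leasing problems | one in total, with $K=f^{o(1)}$ | $f^{1/2+o(1)}$ |
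| All leasing problems | one per type | $\tilde\Theta(f^{K/(K+1)})$ |
| All leasing problems | one per resource | $\Theta(f)$ |

The value of a forecast is thus governed by how prices move together. None of the bounds depends on the size or complexity of the covering constraints.

The main question left open is computational. For Set Cover Leasing or Facility Leasing, can the bound of Theorem 2 be approached in polynomial time? Our lower bounds for several resources also use base costs that depend on the resource and the type jointly. It remains to determine the ratios when each base cost is the product of a resource cost and a type cost, and to find the right exponent for metric Facility Leasing.
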